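\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{Span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{The Marginal Polytope of a Deformed Exponential Family without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Pistone has proved that, for a $\phi$-exponential family on a finite state space, the marginal polytope is the domain of the conjugate of the normalizing function, and its interior is the set of escort means. We derive both facts together from one pointwise bound and one maximization. No separating hyperplane is used, and convexity of the normalizing function is needed only for the Legendre formula.
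\end{abstract}

\end{frontmatter}

\section{Introduction}

This note gives a shorter proof of \citet[Th.~1]{pistone:2011}, whose undeformed version is treated in \citet[Ch.~3]{brown:1986}. Sec.~\ref{sec:background} defines the $\phi$-exponential families of \citet{naudts:2011} and derives the few properties we need. Sec.~\ref{sec:polytope} contains the proof. The theorem has two substantial parts: the conjugate is infinite outside the polytope, and each interior point is a gradient. Pistone gives a separate geometric argument for each; here both come from the same inequality. Sec.~\ref{sec:discussion} compares the argument with earlier ones.

\section{Background}
\label{sec:background}

Let $\phi\colon\R_>\to\R_>$ be continuous and nondecreasing, and suppose that $\ln_\phi(v)=\int_1^v dy/\phi(y)$ maps $\R_>$ onto $\R$. The inverse function $\exp_\phi\colon\R\to\R_>$ has derivative $\phi\circ\exp_\phi$, which is positive, continuous and nondecreasing. In particular, $\exp_\phi$ is convex.

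Fix a finite set $\X$, a measure $\mu$ that charges every point, a probability density $p>0$, and statistics $H=(H_1,\dots,H_m)\colon\X\to\R^m$. For a density $q$, write $\E_q[u]=\sum_x u(x)q(x)\mu(x)$. The function
\begin{equation*}
F(\theta,a)=\E_p\left[\exp_\phi(\theta\cdot H-a)\right],\quad (\theta,a)\in\R^m\times\R,
\end{equation*}
is convex and $C^1$. As $a$ runs over $\R$ it decreases from $+\infty$ to $0$, with $\partial F/\partial a<0$. Hence there is exactly one $\alpha(\theta)$ such that
\begin{equation}\label{eq:normalization}
\E_p\left[\exp_\phi(\theta\cdot H-\alpha(\theta))\right]=1.
\end{equation}
The densities $p_\theta=\exp_\phi(\theta\cdot H-\alpha(\theta))\,p$ form the \emph{$\phi$-exponential family}.

The function $\alpha$ is convex, because its epigraph is the convex set $\{F\le1\}$. By the implicit function theorem it is $C^1$, and differentiating Eq.~\eqref{eq:normalization} gives
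\begin{equation}\label{eq:gradient}
\nabla\alpha(\theta)=\E_{\phi,\theta}[H],
\end{equation}
where the expectation is taken under the strictly positive \emph{escort density}\footnote{The formula displayed in \citet[Sec.~2]{pistone:2011} weights $\phi(p_\theta/p)$ by $p_\theta$ rather than by $p$. The weight $p$ is the one for which Eq.~\eqref{eq:gradient}, also asserted there, holds.}
\begin{equation*}
p_{\phi,\theta}=\frac{\phi(p_\theta/p)}{\E_p[\phi(p_\theta/p)]}\,p.
\end{equation*}
These computations are standard; compare \citet[Prop.~4]{montrucchio-pistone:2017}.

\section{Marginal polytope}
\label{sec:polytope}

The \emph{marginal polytope} $M$ is the convex hull of the points $H(x)$, $x\in\X$. Equivalently, it is the compact set of all means $\E_q[H]$, where $q$ is a density. We write $M^\circ$ for the interior of $M$ in its affine hull, which is the ordinary interior when $M$ has dimension $m$. The statistics need not be independent in any sense. The convex conjugate of $\alpha$ is $\alpha^*(\eta)=\sup_\theta\,(\theta\cdot\eta-\alpha(\theta))$.

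\begin{theorem}[Pistone]\label{th:main}
\begin{enumerate}
\item\label{item:domain} The set $D=\{\eta\in\R^m\colon\alpha^*(\eta)<+\infty\}$ is equal to $M$.
\item\label{item:image} The image of $\nabla\alpha$ is equal to $M^\circ$.
\item\label{item:legendre} On $M^\circ$ the conjugate is given by the Legendre formula: whenever $\eta=\E_{\phi,\theta}[H]$, we have $\alpha^*(\eta)=\theta\cdot\eta-\alpha(\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Subtracting the same vector from $H$ and $\eta$ changes neither $p_\theta$ nor $\theta\cdot\eta-\alpha(\theta)$, so we may assume $\E_p[H]=0$. Then $0\in M$, and the affine hull of $M$ is $W=\Span\{H(x)\colon x\in\X\}$. We claim that
\begin{equation}\label{eq:chain}
tD\subset\im\nabla\alpha\subset M^\circ\subset M\subset D,\qquad 0<t<1.
\end{equation}
Items \ref{item:domain} and \ref{item:image} follow by letting $t\to1$. Indeed, $tD\subset M$ gives $D\subset M$ because $M$ is closed, and each point of $M^\circ$ lies in $tM\subset tD$ for $t$ close to $1$. We check the inclusions from right to left.

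\smallskip\noindent
$M\subset D$. Each term of the sum in Eq.~\eqref{eq:normalization} is at most $1$. Hence, with $c=\max_x\ln_\phi\bigl(1/(p(x)\mu(x))\bigr)$,
\begin{equation}\label{eq:bound}
\theta\cdot H(x)-\alpha(\theta)\le c,\qquad\theta\in\R^m,\ x\in\X.
\end{equation}
Taking convex combinations, we get $\alpha^*\le c$ on $M$.

\smallskip\noindent
$\im\nabla\alpha\subset M^\circ$. The affine map $q\mapsto\sum_xH(x)q(x)\mu(x)$ from the hyperplane $\sum_xq(x)\mu(x)=1$ to $W$ is onto, hence open. It therefore sends strictly positive densities into $M^\circ$, and Eq.~\eqref{eq:gradient} applies.

\smallskip\noindent
$tD\subset\im\nabla\alpha$. For $\eta\in D$, the definition of $\alpha^*$ gives
\begin{equation}\label{eq:key}
g(\theta):=t\,\theta\cdot\eta-\alpha(\theta)\le t\,\alpha^*(\eta)-(1-t)\,\alpha(\theta).
\end{equation}
By Eq.~\eqref{eq:bound}, and because $\theta\cdot H$ is centered,
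\begin{equation*}
\alpha(\theta)+c\ge\max_x\,\theta\cdot H(x)\ge\E_p\left[(\theta\cdot H)^+\right]=\tfrac12\E_p\left[|\theta\cdot H|\right].
\end{equation*}
The last expression is a norm on $W$. Thus the continuous function $g$ tends to $-\infty$ at infinity in $W$, and it has a maximum over $W$ at some $\hat\theta$. On any line orthogonal to $W$, both $\theta\cdot H$ and $\alpha(\theta)$ are constant, so $g$ is affine and, by Eq.~\eqref{eq:key}, bounded above; hence it is constant there. It follows that $\hat\theta$ maximizes $g$ over $\R^m$, so that $t\eta=\nabla\alpha(\hat\theta)$. This proves Eq.~\eqref{eq:chain}.

\smallskip
Finally, if $\eta=\E_{\phi,\theta}[H]$, then by Eq.~\eqref{eq:gradient} the concave function $\theta'\mapsto\theta'\cdot\eta-\alpha(\theta')$ is stationary, hence maximal, at $\theta$. This is item \ref{item:legendre}.
\end{proof}

Item \ref{item:domain} can also be stated without parameters. Let $L_0(p)$ be the space of $p$-centered random variables. Keep $H$ centered, and put $V=\Span\{H_1,\dots,H_m\}\subset L_0(p)$ and $K(\theta\cdot H)=\alpha(\theta)$. For $u^*\in L_0(p)$, let $H_V(u^*)=\sup_{u\in V}\,(\E_p[u^*u]-K(u))$.

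\begin{theorem}\label{th:nonparametric}
We have $H_V(u^*)<+\infty$ if, and only if, some density $q$ satisfies $\E_q[u]=\E_p[u^*u]$ for all $u\in V$. When $V=L_0(p)$, this means that $(1+u^*)p$ is a density.
\end{theorem}

\begin{proof}
Since $H_V(u^*)=\alpha^*(\E_p[u^*H])$, the first statement is item \ref{item:domain} of Th.~\ref{th:main}. The condition on $q$ says that the centered variable $q/p-1-u^*$ is $p$-orthogonal to $V$. When $V=L_0(p)$, it says that this variable is zero.
\end{proof}

In \citet[Th.~2]{pistone:2011} the second criterion is stated for every $V$. It is always sufficient, but for a proper subspace it is not necessary.

\begin{example}
On three equally likely points, take $H=(-1,0,1)$ and $u^*=(1,-2,1)$. Then $H_V(u^*)=\alpha^*(0)$ is finite, although $1+u^*$ takes the value $-1$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The proof in \citet{pistone:2011} obtains $M\subset D$ from Jensen's inequality, and $D\subset M$ from a separating hyperplane and an estimate along its normal. For $M^\circ\subset\im\nabla\alpha$ it inscribes a ball in $M$, makes a further estimate with the tangent hyperplanes of the ball, and then reduces the general case to that of independent statistics. The bound in Eq.~\eqref{eq:bound} occurs in that argument, as does the classical idea of finding a parameter by maximization. Our proof of item \ref{item:legendre} is the usual one. For the ordinary exponential, the recent elementary account of \citet[Prop.~19]{dymetman:2026} also proves surjectivity with an inscribed ball.

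The simplification lies in Eq.~\eqref{eq:key}, which replaces both the separation and the ball. Shrinking $\eta$ to $t\eta$ leaves a spare multiple of $\alpha$, and this forces a maximum to exist without any knowledge of the position of $\eta$ relative to $M$. Separation becomes a consequence: if $\eta\notin M$, then $\theta\cdot\eta-\alpha(\theta)>c$ for some $\theta$, and Eq.~\eqref{eq:bound} gives $\theta\cdot\eta>\max_x\theta\cdot H(x)$.

Two known ideas are close to ours. First, for a differentiable convex function on $\R^m$, the image of the gradient contains the relative interior of the domain of the conjugate \citep[Th.~23.4 and 23.5]{rockafellar:1970}. \citet[App.~B]{wainwright-jordan:2008} use this fact to locate the domain in the undeformed case, after proving surjectivity separately. The first inclusion in Eq.~\eqref{eq:chain} is an instance of it, which we have proved directly, without subgradients or biconjugation. Second, \citet[Sec.~2.2]{borwein-lewis:2000} avoid separation in Gordan's theorem by using approximate critical points of a log-sum-exp function. That method gives points in the closure of the image of the gradient. Using $\alpha$ itself as the penalty makes the gradient exactly $t\eta$, so the same step also gives surjectivity.

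The proof of items \ref{item:domain} and \ref{item:image} uses the convexity of neither $\exp_\phi$ nor $\alpha$. These two items therefore hold for every continuous positive $\phi$, monotone or not, such that $\ln_\phi$ is onto $\R$.

\end{document}
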